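\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\clip}{clip}

\title{The Exact Region of Attraction and a Global Pruning Dichotomy\\ for Learning Parsimonious Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guenter and Sideris train a neural network together with Bernoulli gates on its units, and prove that the state in which a unit is pruned attracts a small ball. Under the same bounds, we find the necessary and sufficient stability condition and the largest open region of attraction that can be guaranteed. For the Flattening hyper-prior we give a formula for its boundary. For the stochastic algorithm, we remove the assumption that the iterates remain in the region. The probability that a unit inside it recovers is exponentially small in the inverse step size, even for constant steps and the straight-through estimator. We then prove a global result for deep networks with analytic activations and unbiased gradients. For almost every choice of the unit-wise hyper-parameters and every initialization, almost surely on bounded runs, each gate ends up at one end of its range. The reason is that the sampling noise of a fractional gate always excites an unstable direction. For $\tanh$ classifiers, the number of surviving units is bounded independently of the initial widths.
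\end{abstract}

\section{Introduction}
Pruning during training saves the most computation when units are removed early. It is safe only if the removed units would not have recovered. Guenter and Sideris \cite{GS1} study this question for an algorithm that switches each unit on with a learned probability $\theta$. Let $w$ collect the fan-in and fan-out weights of a unit, let $\lambda$ be the weight decay, and let $\eta,\kappa$ bound the coupling of the unit to the rest of the network, as in \eqref{eq:bounds} below. The main theorem of \cite{GS1}, Theorem~5.1, concerns the pruned state $(w,\theta)=(0,\epsilon_1)$. With $\theta_o=\lambda/(\eta+\kappa)$, it states that if $\epsilon_1<\theta_o/2$, then this state is asymptotically stable and attracts the ball
\begin{equation}\label{eq:ball}
\mathcal A=\{\norm w^2+(\theta-\epsilon_1)^2<(\theta_o-\epsilon_1)^2\}.
\end{equation}
Theorem~5.2 of \cite{GS1} transfers this to the stochastic iterates, assuming that they never leave the region.

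\paragraph{Review of existing convergence results:}
The same authors later treated layer pruning \cite{GS2} and combined unit and layer pruning \cite{GS3}, with gates projected onto $[0,1]$. They again obtain sufficient regions of attraction, for units by means of the Lyapunov function $\frac12(\norm w^2+\theta^2)$. They also show that optimal solutions are deterministic networks. Theorem~5.1 of \cite{GS2} states almost sure convergence to such a solution; to dispose of saddle points, it appeals to the general literature on saddle escape. The classical theorems of that literature \cite{Pem,BD,MHKC,RT} need noise in an unstable direction or in all directions (see \cite{QMMZ} for a recent relaxation). This is not automatic here, since the noise vanishes along the weights of every pruned unit. Convergence to stationary points for fixed dropout rates is studied in \cite{SS}.

Lock-in estimates for stochastic approximation \cite{Bor,TB} concern vanishing steps and an attractor of a fixed differential equation. A single unit, however, is driven by a network that keeps changing. Stochastic attraction to states with zero weights, without learned gates, is analyzed in \cite{CKYG,ZLGU}.

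\paragraph{Overview of the results:}
\begin{enumerate}
\item Theorem~\ref{thm:exact} is the optimal form of the main theorem of \cite{GS1}. Stability is guaranteed if and only if $\epsilon_1<2\lambda/\eta$. This threshold does not involve $\kappa$ and is $4(1+\kappa/\eta)$ times the earlier one. The exact region of guaranteed attraction contains states with every value of $\theta$. The corresponding region for a projected gate is also found.
\item Theorem~\ref{thm:lock} shows that entering this region once suffices for pruning, up to an exponentially small probability. The steps need not be square summable or tend to zero.
\item Theorem~\ref{thm:global} is global. It shows that, under the stated conditions, every unit is either pruned or kept with $\theta$ near one. We prove the required noise excitation instead of assuming it. No noise is added to the updates, and the weights are not assumed to converge. Corollary~\ref{cor:tanh} gives a width-independent bound on the size of the final network.
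\end{enumerate}

Section~\ref{sec:form} recalls the model. Section~\ref{sec:unit} treats one unit, Section~\ref{sec:net} treats the whole network, and Section~\ref{sec:concl} lists what remains open. The two longer stochastic arguments are in the appendices.

\paragraph{Notation:} $\norm\cdot$ is the Euclidean or Frobenius norm, $\bar\sigma$ is the largest singular value, $t_+=\max(t,0)$ and $\logit\theta=\log\frac{\theta}{1-\theta}$. The history before iteration $n$ is $\mathcal F_n$, and $\E_n=\E[\,\cdot\mid\mathcal F_n]$. In proofs, $c$ and $K$ are positive constants that may change from line to line. We omit the unit index $j$ when one unit is considered.

\section{Problem Formulation}\label{sec:form}
\subsection{Model and Objective}
The network has weight matrices $W=(W^1,\dots,W^J)$ and computes $\zeta^l=W^l(z^l\odot\xi^l)$, with hidden features $z^{l+1}=f(\zeta^l)$ and $f(0)=0$. Biases enter through ungated constant features. The $m$ hidden units carry independent gates $\xi_j\sim\mathrm{Bernoulli}(\theta_j)$; we write $\Xi=(\xi_j)$ and $\Theta=(\theta_j)$. Let $\ell_i(W,\Xi)$ be the squared error or softmax cross-entropy of the output $\zeta^J$ on sample $i=1,\dots,N$. Up to a constant, the objective of \cite{GS1} is
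\[
L(W,\Theta)=C(W,\Theta)+\frac\lambda2\norm W^2+\sum_{j=1}^m\int_{1/2}^{\theta_j}r_j(t)\,dt,
\qquad C(W,\Theta)=\E\sum_{i=1}^N\ell_i(W,\Xi).
\]
Here $\lambda>0$ and $r(\theta)=\logit\theta-\logit\pi^\star(\theta)$, where the optimal prior parameter $\pi^\star(\theta)\in[\epsilon_1,1-\epsilon_2]$ is determined by the hyper-prior. We assume throughout that
\begin{equation}\label{eq:H}
r\text{ is locally Lipschitz},\quad r(0+)=-\infty,\quad r(1-)=\infty,\quad(\theta-\epsilon_1)r(\theta)>0\ \text{ for }\theta\ne\epsilon_1 .
\end{equation}
The sign condition is the hypothesis on the hyper-prior in \cite[Theorem 5.1]{GS1}, and both hyper-priors used there are locally Lipschitz in this sense. The Flattening hyper-prior with parameter $\gamma$ gives
\begin{equation}\label{eq:flat}
r(\theta)=\rho-(\logit\theta_1-\logit\theta)_++(\logit\theta-\logit\theta_2)_+,\qquad\rho=-\log\gamma>0 .
\end{equation}
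The user chooses $\theta_1$ near $0$ and $\theta_2$ near $1$, and $\logit\epsilon_1=\logit\theta_1-\rho$.

\subsection{Dynamics of a Unit}
Fix a unit with fan-out weights $w_f$ and fan-in weights $w_b$. Put $w=(w_f,w_b)$ and $\phi=\frac12\norm w^2$. Let $C_1$ and $C_0$ be the values of $C$ with its gate on and off, and let $D=C_1-C_0$. Then $C=C_0+\theta D$, the term $C_0$ does not depend on $w$, and $D=0$ when $w=0$. Writing $\nabla_wD=(M_1w_b,M_2w_f)$ as in \cite{GS1}, the gradient flow of the unit is
\begin{equation}\label{eq:ode}
\dot w_f=-\lambda w_f-\theta M_1w_b,\qquad\dot w_b=-\lambda w_b-\theta M_2w_f,\qquad\dot\theta=-D-r(\theta).
\end{equation}
The hypotheses of \cite[Theorem 5.1]{GS1} on the coefficients are
\begin{equation}\label{eq:bounds}
|D|\le\kappa\phi,\qquad\bar\sigma(M_1+M_2^\top)\le\eta,
\end{equation}
with $\kappa,\eta>0$. We call coefficients obeying \eqref{eq:bounds}, and the resulting absolutely continuous solutions, \emph{admissible}. The coefficients may depend on time, so the rest of the network may evolve arbitrarily within these bounds. Since $|w_f^\top(M_1+M_2^\top)w_b|\le\eta\phi$, admissible trajectories satisfy
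\begin{equation}\label{eq:ineq}
\dot\phi\le\eta(\theta-\theta_c)\phi,\qquad\dot\theta\le\kappa\phi-r(\theta),\qquad\text{where }\theta_c=\frac{2\lambda}\eta .
\end{equation}

\subsection{Learning Algorithm}
Iteration $n$ draws a mini-batch of size $B$ with replacement and, independently, one mask $\Xi\sim\mathrm{Bernoulli}(\Theta(n))$. With $\hat C=\frac NB\sum_{i\in\text{batch}}\ell_i(W,\Xi)$ and deterministic steps $a_n>0$, the update is
\begin{equation}\label{eq:alg}
W\leftarrow W-a_n(\nabla_W\hat C+\lambda W),\qquad
\theta_j\leftarrow\clip_{[\theta_l,\theta_h]}\big(\theta_j-a_n(\hat D_j+r(\theta_j))\big),
\end{equation}
where $0<\theta_l<\epsilon_1<\theta_h<1$ and the gates start in $[\theta_l,\theta_h]$. A unit with $\phi>\phi_{max}$ then has its weights scaled down. The \emph{sampling estimator} is $\hat D_j=\hat C|_{\xi_j=1}-\hat C|_{\xi_j=0}$. It is unbiased and is the one analyzed in \cite{GS1}. The \emph{straight-through estimator} is $\hat D_j=\partial\hat C/\partial\xi_j$. As in \cite[Theorem 5.2]{GS1}, no unit is removed by hand, since the question is what would happen to it if training continued.

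\section{Convergence Results for a Single Unit}\label{sec:unit}
We compare \eqref{eq:ode} with the planar system obtained from equality in \eqref{eq:ineq}. This is the standard comparison method for cooperative systems \cite{Smi}. It loses nothing here, because the planar system is itself admissible.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(i)] The pruned state $(0,\epsilon_1)$ is locally asymptotically stable for all admissible coefficients if and only if $\epsilon_1<\theta_c$.
\item[(ii)] If $\theta_c\ge1$, every admissible trajectory converges to the pruned state.
\item[(iii)] Let $\epsilon_1<\theta_c<1$ and $\phi_c=r(\theta_c)/\kappa$. There is a continuous function $\Phi:(0,1)\to(0,\infty)$, which is $C^1$ with $\Phi'<0$ away from $\theta_c$ and solves
\begin{equation}\label{eq:Phi}
(\kappa\Phi-r)\,\Phi'=\eta(\theta-\theta_c)\,\Phi,\qquad\Phi(\theta_c)=\phi_c,
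\end{equation}
with the following properties. Every admissible trajectory starting in
\[
\mathcal R=\{\phi<\Phi(\theta)\}
\]
converges to the pruned state, and $\limsup_{t\to\infty}t^{-1}\log\phi(t)\le-(2\lambda-\eta\epsilon_1)$. From every state with $\phi>\Phi(\theta)$, some admissible trajectory has $\phi\to\infty$.
\item[(iv)] In case (iii), $\Phi(\theta)\ge\phi_c+\frac\eta{2\kappa}(\theta_c-\theta)^2$ on $[\epsilon_1,\theta_c]$. For the Flattening hyper-prior and $\theta,\theta_c\in[\theta_1,\theta_2]$, we have $\Phi(\theta)=\rho u/\kappa$, where $u>0$ is determined by
\begin{equation}\label{eq:closed}
u-1-\log u=\frac\eta{2\rho}(\theta-\theta_c)^2,\qquad(u-1)(\theta-\theta_c)\le0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
If $\phi\to0$, then $D\to0$, and \eqref{eq:H} gives $\theta\to\epsilon_1$. The rate in (iii) then follows from \eqref{eq:ineq}. So it is enough to decide whether $\phi\to0$.

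\emph{Comparison.} On $[0,\infty)\times(0,1)$ consider
\begin{equation}\label{eq:cmp}
\dot p=\eta(s-\theta_c)p,\qquad\dot s=\kappa p-r(s).
\end{equation}
Solutions exist for all $t\ge0$, because $p$ grows at most exponentially and $r$ is infinite at both ends. By \eqref{eq:ineq}, the function $e=(\phi-p)_++(\theta-s)_+$ satisfies $\dot e\le Ke$ almost everywhere on each compact time interval. Hence $\phi\le p$ and $\theta\le s$ for all times if this holds initially.

Conversely, write $w_f=\alpha u_f$ and $w_b=\beta u_b$ with unit vectors $u_f,u_b$. The coefficients
\begin{equation}\label{eq:ext}
M_1=M_2^\top=-\tfrac\eta2u_fu_b^\top,\qquad D=-\kappa\phi
\end{equation}
are admissible. They preserve the relation $\alpha=\beta$, and under this relation $(\phi,\theta)$ solves \eqref{eq:cmp}.

\emph{Parts (i) and (ii).} Let $\epsilon_1<\theta_c$. Take $\delta>0$ small, with $\epsilon_1+\delta<\theta_c$, and $0<\kappa p_0<\min|r(\epsilon_1\pm\delta)|$. The set $\{\phi\le p_0,\ |\theta-\epsilon_1|\le\delta\}$ is forward invariant, and $\phi$ decays exponentially in it. This proves stability. If $\epsilon_1\ge\theta_c$, the solution of \eqref{eq:cmp} from $(p_0,\epsilon_1)$ with any $p_0>0$ has $s\ge\epsilon_1$, so $p$ never decreases. This proves (i). If $\theta_c\ge1$, then $\phi$ is nonincreasing. Thus $\theta$ stays bounded away from $1$, and $\phi$ decays exponentially. This proves (ii).

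\emph{Part (iii).} Let $Q_-=\{p<\phi_c,\ s<\theta_c\}$ and $Q_+=\{p>\phi_c,\ s>\theta_c\}$. For $(p_0,s_0)\in Q_-$, choose $s_1\in(s_0,\theta_c)$ with $r(s_1)>\kappa p_0$. The set $\{p\le p_0,\ s\le s_1\}$ is forward invariant, so $p\to0$. Reversing the inequalities shows that $p\to\infty$ from $Q_+$. The sets $\mathcal O_\pm$ of points whose trajectories enter $Q_\pm$ are therefore disjoint. They are relatively open, and the complement $\Gamma$ of their union is forward invariant.

All points $(0,s)$ lie in $\mathcal O_-$. A point of the lines $p=\phi_c$ or $s=\theta_c$, other than the equilibrium $(\phi_c,\theta_c)$, enters $Q_-\cup Q_+$ at once. So a nonconstant trajectory in $\Gamma$ stays either in $\{p>\phi_c,\ s<\theta_c\}$ or in $\{0<p<\phi_c,\ s>\theta_c\}$.

In the first case $\dot p<0$. If $\dot s(t_0)\le0$ for some $t_0$, then $\kappa p(t)<r(s(t_0))$ for $t>t_0$. This gives $s(t)\le s(t_0)<\theta_c$ and $p\to0$, which is impossible. Thus $\dot s>0$ throughout. In the second case, the same argument gives $\dot p>0$ and $\dot s<0$. In both cases the trajectory is monotone and converges to an equilibrium with $p>0$, which must be $(\phi_c,\theta_c)$.

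Fix $\theta\in(0,1)$. For large $p_0$, the point $(p_0,\theta)$ lies in $\mathcal O_+$, because $p\ge p_0e^{-2\lambda}$ for $t\le1$ and $r$ is bounded above on $(0,\theta_c]$. By connectedness, the half-line $\{s=\theta\}$ meets $\Gamma$. It does so only once. Indeed, solutions from $(p_0,\theta)$ and $(\tilde p_0,\theta)$ with $0<p_0<\tilde p_0$ have $s\le\tilde s$. So $\tilde p/p$ is nondecreasing, and $p,\tilde p$ cannot both tend to $\phi_c$.

Call the intersection point $(\Phi(\theta),\theta)$. By connectedness again, the points below it lie in $\mathcal O_-$ and those above it lie in $\mathcal O_+$. Its trajectory parametrizes the graph of $\Phi$ between $\theta$ and $\theta_c$, with $\dot s\ne0$. This gives the regularity of $\Phi$ and \eqref{eq:Phi}. By comparison, $\phi\to0$ from every state in $\mathcal R$.

Now let $\phi>\Phi(\theta)$. The admissible choice $M_1=-M_2^\top=\omega u_fu_b^\top$, $D=0$ rotates $(\alpha,\beta)$ at angular speed $\omega\theta$. It reaches $\alpha=\beta$ in time $O(1/\omega)$, while $(\phi,\theta)$ changes by $O(1/\omega)$. For large $\omega$ we are still in $\mathcal O_+$, and switching to \eqref{eq:ext} gives $\phi\to\infty$.

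\emph{Part (iv).} Write \eqref{eq:Phi} as $\kappa\Phi'-r\Phi'/\Phi=\eta(\theta-\theta_c)$. On $[\epsilon_1,\theta_c)$ we have $r\Phi'\le0$, so $\kappa\Phi'\le\eta(\theta-\theta_c)$. Integration gives the lower bound. Where $r=\rho$, the equation integrates exactly to \eqref{eq:closed}.
\end{proof}

\paragraph{Comparison with the ball \eqref{eq:ball}:}
Suppose that $\epsilon_1<\theta_o/2$ and $\theta_c<1$. On $\mathcal A$ we have $\phi<\theta_o^2/2$ and $\theta<\theta_o<\theta_c/2$. For such $\theta$, part (iv) gives
\[
\Phi(\theta)\ge\Phi(\theta_c/2)\ge\phi_c+\frac{\lambda^2}{2\eta\kappa}\ge\phi_c+2\theta_o^2 .
\]
Hence $\mathcal A\subset\{\phi<\Phi(\theta)/4\}$. As an illustration, take $\lambda=20$ and $\rho=25$ as in \cite{GS1}, and suppose $\eta=2\kappa=1000$. Then $\mathcal A$ requires $\theta<0.014$ and $\phi<9\cdot10^{-5}$, whereas $\mathcal R$ contains all states with $\theta\le0.04$ and $\phi<0.05$.

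\paragraph{Remark (sharpness for actual networks):}
Take one linear unit without biases, squared loss, and one sample with input $b$ and target $\eta/(2b)$. On $w_f=w_b$ we have $D=-\frac\eta2\phi+\frac12b^2\phi^2$. The bounds \eqref{eq:bounds} hold with $\kappa=\eta/2$ on the invariant set $b^2\phi\le\eta/2$, and the flow tends to \eqref{eq:cmp} as $b\to0$. Along a solution of \eqref{eq:cmp} in $\mathcal O_+$, the limit of $L-C_0$ is $(\lambda-\eta s/2)p+O(1)$, which tends to $-\infty$. So, for small $b$, the objective of this network falls below its value at the pruned state, and the unit is never pruned.

\paragraph{Remark (projected gates):}
Put $Z=\phi/\Phi(\theta)$. By \eqref{eq:ineq} and \eqref{eq:Phi}, wherever $\Phi$ is differentiable,
\begin{equation}\label{eq:Z}
\dot Z\le\kappa\Phi'(\theta)Z(1-Z),
\end{equation}
with equality for \eqref{eq:cmp}. Now let $r\equiv\rho$ and $\theta_c<1$, and project $\theta$ onto $[0,1]$ as in \cite{GS2,GS3}. Define $\Phi$ on $[0,1]$ by \eqref{eq:closed}. Its derivative is continuous and negative, with $\Phi'(\theta_c)=-\sqrt{\eta\rho}/\kappa$. Inequality \eqref{eq:Z} still holds, except while $\theta$ rests at $0$, where $\dot Z=-2\lambda Z$. Thus $Z<1$ implies $Z\to0$. In the projected version of \eqref{eq:cmp}, $Z>1$ persists: the gate cannot then rest at $0$, and $p$ grows while it rests at $1$. So \eqref{eq:closed} is the exact boundary for this model as well.

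\medskip
We turn to the algorithm \eqref{eq:alg}. Assume that, at every iteration and for some constant $G$, the unit satisfies
\begin{equation}\label{eq:sb}
-\E_n[w^\top\nabla_w\hat C]\le\eta\theta\phi,\qquad|\E_n\hat D|\le\kappa\phi,\qquad\norm{\nabla_w\hat C}\le G\norm w,\qquad|\hat D|\le G\phi .
\end{equation}
For the sampling estimator, the first two bounds follow from \eqref{eq:bounds}. The last two hold for both estimators when the weights stay in a bounded set and $|f'|\le1$, the setting of \cite[Appendix A]{GS1}. This is because the data set is finite and the output of the unit is $O(\norm{w_b})$. In particular, the straight-through estimator satisfies \eqref{eq:sb} with a suitable $\kappa$.

\begin{theorem}\label{thm:lock}
Assume \eqref{eq:H}, \eqref{eq:sb}, $\epsilon_1<\theta_c<1$ and $\sum a_n=\infty$. Let $Z_n=\phi(n)/\Phi(\theta(n))$ and $0<\nu<1$. There are $c,\bar a>0$, depending only on $\nu,\lambda,\eta,\kappa,G,r,\theta_l,\theta_h$, with the following property. If $a_k\le a\le\bar a$ for all $k\ge n$, then
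\[
\Prob\Big(Z_k\le e^{-c\sum_{i=n}^{k-1}a_i}\text{ for all }k\ge n,\text{ and }\theta(k)\to\epsilon_1\ \Big|\ \mathcal F_n\Big)\ \ge\ 1-(Z_n/\nu)^{c/a}.
\]
If $a_n\to0$, the unit converges to the pruned state almost surely on the event $\{\liminf Z_n<1\}$. For $\theta_c\ge1$ the same statements hold with any positive constant in place of $\Phi$, on which $c$ and $\bar a$ may then depend.
\end{theorem}

The proof is in Appendix~\ref{app:A}. A power law with exponent of order $1/a$ is the best possible form of the bound. To see this, take $\theta_c<1$, a constant step $a$, no rescaling, and $\nabla_w\hat C=-\frac\eta2\xi w$. With probability at least $\theta_l^k$ the gate is on $k$ times in a row, which multiplies $\phi$ by $(1+a(\eta/2-\lambda))^{2k}$. So a unit in $\mathcal R$ leaves it with probability at least $\theta_l\,(\phi/\Phi(\theta_l))^{K/a}$.

\section{Convergence Results for the Whole Network}\label{sec:net}
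We now use the Flattening hyper-prior. Each unit may have its own constants $(\rho,\theta_l,\theta_1,\theta_2,\theta_h)$, subject to $\theta_l<\epsilon_1$ and $\theta_1<\theta_+:=\min(\theta_2,\theta_h)$. Together they range over an open subset of $\mathbb R^{5m}$.

A feasible point $x=(W,\Theta)$ is \emph{stationary} if $\nabla L(x)^\top(x'-x)\ge0$ for all feasible $x'$. It is \emph{tied} if, in addition, some gate sits exactly at one of its four break points $\theta_l,\theta_1,\theta_2,\theta_h$ with $\partial L/\partial\theta=0$. Let $\mathcal B$ be the event that the weights are bounded and are rescaled only finitely often. In the experiments of \cite{GS1}, rescaling never occurred.

\begin{theorem}\label{thm:global}
Let $f$ be real analytic. Run \eqref{eq:alg} from any initial point, with the sampling estimator and nonincreasing steps satisfying $\sum a_n=\infty$ and $\sum a_n^2<\infty$.
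\begin{enumerate}
\item[(i)] For every choice of the constants, almost surely on $\mathcal B$, all limit points of the iterates are stationary, and no untied limit point has a gate in $[\theta_1,\theta_+)$.
\item[(ii)] For Lebesgue-almost every choice of the constants, there are no tied points.
\item[(iii)] If there are no tied points, then almost surely on $\mathcal B$ every unit satisfies one of
\[
\text{(kept)}\quad\liminf\theta(n)\ge\theta_+\ \text{ and }\ \liminf(C_0-C_1)\ge\rho,
\qquad\qquad\text{(pruned)}\quad\limsup\theta(n)<\theta_1 .
\]
In the second case $w(n)\to0$ and $\theta(n)\to\epsilon_1$, provided that $\bar\sigma(M_1+M_2^\top)\le\eta$ for large $n$ and $\theta_1<2\lambda/\eta$.
\end{enumerate}
\end{theorem}

By (ii), one arbitrarily small random perturbation of the constants before training removes all ties with probability one. The key to (i) is the following lemma. Write $\hat g=(\nabla_W\hat C,(\hat D_j)_j)$ for the sampled gradient of $C$, and $e_j$ for the coordinate vector of $\theta_j$.

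\begin{lemma}\label{lem:exc}
At every point $x$, the sampling estimator satisfies
\begin{equation}\label{eq:noise}
\E[\hat g\mid\xi_j]-\nabla C(x)=(\xi_j-\theta_j)\,\nabla^2C(x)\,e_j .
\end{equation}
Let $x^*$ be an untied stationary point with $\theta_j^*\in(\theta_1,\theta_+)$. Let $H$ be the Hessian of $L$ at $x^*$ in the free variables, that is, $W$ and the gates lying in $(\theta_l,\theta_h)$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $H$ with negative eigenvalues. Then $PHe_j\ne0$.
\end{lemma}

\begin{proof}
Both $C$ and $\nabla C$ are affine in each $\theta_k$ separately. Averaging over the mini-batch gives $\E[\hat g\mid\Xi]=\nabla C(W,\Xi)$, the gradient at the vertex $\Theta=\Xi$. Averaging over the other gates gives $\nabla C(x+(\xi_j-\theta_j)e_j)$. This is \eqref{eq:noise}.

Since $r_j$ is constant near $\theta_j^*$, we have $e_j^\top He_j=0$. Stationarity in $\theta_j$ gives $D=-\rho\ne0$, so the weights $w$ of unit $j$ are nonzero. Stationarity in $w$ gives $\nabla_wD=-\lambda w/\theta_j^*\ne0$. This vector is the $w$-block of $He_j$, so $He_j\ne0$.

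Suppose that $PHe_j=0$. Then $Pe_j=0$, so $e_j$ lies in an invariant subspace on which $H$ is positive semidefinite. There, $e_j^\top He_j=0$ forces $He_j=0$, a contradiction.
\end{proof}

Thus $x^*$ is a strict saddle, and the noise of gate $j$ has a component in its unstable subspace. Appendix~\ref{app:B} deduces part (i) from this. The proof of (ii) uses Sard's theorem, a standard route to generic strict complementarity \cite{SR}.

\begin{proof}[Proof of Theorem~\ref{thm:global}, parts (ii) and (iii)]
(ii) Fix a unit $k$ and the constants of all other units. Let $L^-$ be $L$ without the integral of $r_k$. It does not depend on the constants of unit $k$, and $\partial L^-/\partial\theta_k=D_k$.

Split the space into finitely many cells. In each cell, $W$ and $\theta_k\in(0,1)$ are unrestricted, and every other gate is either fixed at a break point or ranges over an open interval between consecutive break points. The function $L^-$ is analytic on each cell. Consider the subset of the cell where its derivatives in all non-fixed variables except $\theta_k$ vanish. Every stationary point, for any constants of unit $k$, belongs to one of these subsets.

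The zero set of an analytic map is a countable union of analytic submanifolds \cite{BM}. On each such submanifold $dL^-=D_k\,d\theta_k$, and hence $dD_k\wedge d\theta_k=0$. So the map $(\theta_k,D_k)$ has rank at most one there. By Sard's theorem, the union $\mathcal Y\subset\mathbb R^2$ of all its images is a null set.

A tie of unit $k$ at its break point $s$ requires $(s,-r_k(s))\in\mathcal Y$. For almost every $s$, the section of $\mathcal Y$ over $s$ is null. With the break points fixed, $r_k(s)$ equals $\rho_k$ plus a constant, so almost no $\rho_k$ produces a tie. The set of constants that produce a tie is $\sigma$-compact, hence measurable. Fubini's theorem and a union over the $4m$ break points prove (ii).

(iii) Since $\theta(n+1)-\theta(n)\to0$, the limit points of each gate form a compact interval. By (i), this interval lies in $[\theta_+,\theta_h]$ or in $[\theta_l,\theta_1)$. In the first case, stationarity gives $-D\ge r(\theta)\ge\rho$ at every limit point. In the second case, under the additional hypothesis, every limit point satisfies
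\[
0=w^\top\nabla_wL=2\lambda\phi+\theta\,w^\top\nabla_wD\ge(2\lambda-\eta\theta_1)\phi .
\]
So $w=0$ and $D=0$ there, and stationarity in $\theta$ gives $\theta=\epsilon_1$.
\end{proof}

For $\tanh$ classifiers, boundedness need not be assumed. We also obtain a qualitative counterpart of the observation in \cite{GS1} that the final size hardly depends on the initial size. The bound is far larger than the sizes seen in practice.

\begin{corollary}\label{cor:tanh}
In the setting of Theorem~\ref{thm:global}, let $f=\tanh$ and use cross-entropy with $n_c$ classes. There are $\eta$ and $\phi_0$, depending only on the data, the architecture and $\lambda$, such that the following holds. Suppose $\phi_{max}\ge\phi_0$, every unit has $\theta_1<2\lambda/\eta$ and $\rho\ge\rho_0>0$, and there are no tied points. Then, with probability one, every unit is either kept or converges to the pruned state. The number $k_l$ of kept units in $z^l$ satisfies
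\[
k_l\le\frac\lambda{\rho_0}\left(\frac{2N^3\log n_c}{\lambda^2\rho_0}\right)^{2^{J-l}},\qquad l=2,\dots,J .
\]
\end{corollary}

\begin{proof}
Let $\Lambda_l=\sqrt2\prod_{i=l}^J\norm{W^i}$ and $\Lambda_{J+1}=\sqrt2$. For every mask, the loss on a sample is $\Lambda_{l+1}$-Lipschitz in $\zeta^l$ and $\Lambda_l$-Lipschitz in $z^l$. The features are bounded. Once $\lambda a_n\le1$, we therefore have
\[
\norm{W^l(n+1)}\le(1-\lambda a_n)\norm{W^l(n)}+Ka_n\Lambda_{l+1}(n).
\]
Downward induction on $l$ bounds $\limsup\norm{W(n)}$ in terms of the data, the architecture and $\lambda$. This fixes $\eta$ and $\phi_0$ and gives $\Prob(\mathcal B)=1$. Theorem~\ref{thm:global}(iii) now applies.

Consider a limit point. A kept unit of $z^l$ has $\rho_0\le C_0-C_1\le N\Lambda_{l+1}\norm{w_f}$. Squaring and summing gives $k_l\le(N\Lambda_l/\rho_0)^2$. Pruned units have zero pre-activation, and $|t\tanh't|\le1$. Stationarity in $W^{l-1}$ therefore gives
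\[
\lambda\norm{W^{l-1}}^2=-\langle W^{l-1},\nabla_{W^{l-1}}C\rangle\le N\Lambda_l\sqrt{k_l}\le N^2\Lambda_l^2/\rho_0 .
\]
Hence $b_l=N^2\Lambda_l^2/(\lambda\rho_0)$ satisfies $b_{l-1}\le b_l^2$ and $k_l\le\lambda b_l/\rho_0$. Finally, the cross-entropy $\ell$ is convex and nonnegative in $\zeta^J$, so $-\langle\zeta^J,\nabla\ell(\zeta^J)\rangle\le\ell(0)=\log n_c$. Thus $\lambda\norm{W^J}^2\le N\log n_c$, which bounds $b_J$ as required.
\end{proof}

\paragraph{Remark (the estimator matters):}
With the straight-through estimator, a fractional gate can be stable. Take one linear unit without biases, squared loss, one sample with input $1$ and target $3$, $\lambda=\frac12$ and $\rho=4$. In the mean dynamics $w_f^2-w_b^2$ decays exponentially. On $w_f=w_b$, in the flat range of $r$,
\[
\dot\phi=\phi\big(2\theta(3-\phi)-1\big),\qquad\dot\theta=\phi(3-\theta\phi)-4 .
\]
At the equilibrium $(\phi,\theta)=(2,\frac12)$, the Jacobian has trace $-6$ and determinant $4$.

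\section{Conclusions}\label{sec:concl}
Under the bounds \eqref{eq:bounds}, the stability threshold and the region of attraction of a pruned unit are now known exactly. One visit to this region certifies pruning for the stochastic algorithm with high probability. Globally, the sampling noise of the gates is enough to drive them to the ends of their range.

The global result has limits that the single-unit results do not share. It needs analytic activations, so it excludes the exact ReLU, and it needs the sampling estimator. If all units share the same constants, Theorem~\ref{thm:global}(i) still applies, but we have not excluded tied limit points.

\appendix
\section{Proof of Theorem~\ref{thm:lock}}\label{app:A}
We smooth $Z$ and show that a high power of the result is a supermartingale. The use of powers is classical for multiplicative noise \cite{Kha}.

\emph{Smoothing.} Let $I=[\theta_l,\theta_h]$, $\psi=-\log\Phi$, $\nu<\nu_1<1$ and $\delta=\frac12\log(\nu_1/\nu)$. We construct a Lipschitz function $h\ge0$ on $I$ and a constant $b>0$ such that $h(\theta_l)=0$, $\int_I|h-\psi'|\le\delta$ and
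\begin{equation}\label{eq:h}
\eta(\theta-\theta_c)+h(\theta)\big(\kappa\nu_1\Phi(\theta)-r(\theta)\big)\le-3b\qquad\text{on }I .
\end{equation}
If $\theta_c\ge1$, take $h=0$. Otherwise, the left side is negative in each of three cases:
\begin{itemize}
\item for $h=\psi'$ and $\theta\ne\theta_c$, where it equals $\kappa(1-\nu_1)\Phi'$ by \eqref{eq:Phi};
\item for $h=1$ and $\theta$ near $\theta_c$;
\item for $h=0$ and $\theta$ near $\theta_l$.
\end{itemize}
The left side is affine in $h$. A partition of unity therefore gives a continuous $h$ that makes it negative on $I$ and equals $\psi'$ outside arbitrarily small neighborhoods of $\theta_l$ and $\theta_c$. Since $\psi$ is continuous and monotone, $\psi'$ is integrable, so $\int_I|h-\psi'|$ can be made small. Piecewise linear interpolation on a fine grid makes $h$ Lipschitz, and compactness gives $b$.

Extend $h$ continuously by constants outside $I$, and put $\tilde\psi(\theta)=\psi(\theta_l)+\int_{\theta_l}^\theta h$. Then $|\tilde\psi-\psi|\le\delta$ on $I$, and $\tilde\psi(\clip_It)\le\tilde\psi(t)$ for all real $t$.

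\emph{The supermartingale.} Let
\[
V_k=\phi(k)\exp\Big(\tilde\psi(\theta(k))+b\sum_{i=n}^{k-1}a_i\Big).
\]
If $\phi(k)=0$, it stays zero by \eqref{eq:sb}. Suppose $0<Z_k\le\nu_1$. Rescaling this unit or its neighbors can only decrease $\phi$. Expanding $\phi$ and $\tilde\psi$ and using $1+t\le e^t$, we get
\[
V_{k+1}\le V_k\exp(a_kY_k+ba_k+Ka_k^2),\qquad Y_k=-2\lambda-\frac{w^\top\nabla_w\hat C}\phi-h(\theta)\big(\hat D+r(\theta)\big).
\]
By \eqref{eq:sb} and \eqref{eq:h}, we have $\E_kY_k\le-3b$ and $|Y_k|\le K_1$ for a constant $K_1$. Choose $\bar a\le b/K$ and $q=2b/(K_1^2a)$. Hoeffding's lemma gives
\[
\E_ke^{qa_kY_k}\le e^{-3bqa_k+q^2a_k^2K_1^2/2}\le e^{-2bqa_k},
\]
so $\E_kV_{k+1}^q\le V_k^q$.

Stop the process when first $V_k\ge\nu_1e^{-\delta}$. Before that time, $Z_k<\nu_1\exp(-b\sum_{i=n}^{k-1}a_i)$. Since $V_n\le e^\delta Z_n$, the maximal inequality for nonnegative supermartingales bounds the probability of ever stopping by $(e^{2\delta}Z_n/\nu_1)^q=(Z_n/\nu)^q$. Take $c=\min(b,2b/K_1^2)$.

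\emph{The gate.} If the process never stops, then $\phi(k)\to0$. Choose $\bar a$ so small that $\bar a$ times the Lipschitz constant of $r$ on $I$ is at most one. Then
\[
|\theta(k+1)-\epsilon_1|\le|\theta(k)-\epsilon_1|-a_k\big(|r(\theta(k))|-G\phi(k)\big).
\]
The function $|r|$ is bounded away from zero outside any neighborhood of $\epsilon_1$, and $\sum a_k=\infty$. Hence $\theta(k)\to\epsilon_1$.

Finally, let $a_n\to0$, and let $A$ be the event of convergence to the pruned state. On $\{\liminf Z_n<\nu\}$, the bound just proved gives $\limsup\Prob(A\mid\mathcal F_n)>0$. By L\'evy's zero-one law, $A$ occurs almost surely on this event. Let $\nu\uparrow1$. \qed

\section{Proof of Theorem~\ref{thm:global}(i)}\label{app:B}
We measure the distance to a center-stable manifold, following \cite{Pem,BD,RT}. Those results exclude convergence to a saddle. We must exclude it as a limit point, and with active clipping. For this we add a length estimate based on the {\L}ojasiewicz inequality; see \cite{Tad} for earlier use of that inequality in stochastic gradient methods. Two classical facts are used.
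\begin{itemize}
\item If $F$ is analytic near $y^*$ with $F(y^*)=0$ and $\nabla F(y^*)=0$, then $|F|\le K\norm{\nabla F}^{1+\beta}$ near $y^*$ for some $\beta\in(0,1]$ \cite{BM}.
\item Through a zero of a smooth vector field passes a locally invariant $C^2$ manifold, tangent to the spectral subspace of the eigenvalues with nonpositive real part \cite{Kel}.
\end{itemize}

\subsection{Localization and Stationarity}
For integers $n_0$ and $R$, let $X=\{\norm W\le R\}\times\prod_j[\theta_{l,j},\theta_{h,j}]$. Start at time $n_0$ from the projection of the iterate onto $X$, and run \eqref{eq:alg} with Euclidean projection onto $X$ in place of rescaling. Use the same mini-batches and the same uniform variables to generate the masks. For every outcome in $\mathcal B$, one of these countably many processes agrees with the original from $n_0$ on and has $\norm W\le R-1$. So it suffices to study one projected process $x_n$ and its limit points with $\norm W<R$. Its sampled gradients are bounded and unbiased, and $\norm{x_{n+1}-x_n}\le Ka_n$.

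For stationarity we use the Moreau envelope argument of \cite{DD}. Let $\Lambda$ be a Lipschitz constant of $\nabla L$ on $X$, and put $e(x)=\min_{x'\in X}\{L(x')+\Lambda\norm{x'-x}^2\}$. By strong convexity, the minimizer $\hat x$ is unique and Lipschitz in $x$. Moreover,
\[
\nabla L(x)^\top(\hat x-x)\le L(\hat x)-L(x)+\tfrac\Lambda2\norm{\hat x-x}^2\le-\tfrac\Lambda2\norm{\hat x-x}^2 .
\]
Use $\hat x_n$ as a trial point for $e(x_{n+1})$. Since the projection is nonexpansive,
\[
\E_ne(x_{n+1})\le e(x_n)-\Lambda^2a_n\norm{\hat x_n-x_n}^2+Ka_n^2 .
\]
Hence $\sum a_n\norm{\hat x_n-x_n}^2<\infty$ almost surely. The quantity $\norm{\hat x_n-x_n}$ changes by at most $Ka_n$ per step, and $\sum a_n=\infty$, so it tends to zero. Every limit point thus satisfies $\hat x=x$ and is stationary on $X$. In particular,
\begin{equation}\label{eq:finite}
\text{a compact set without stationary points is almost surely visited only finitely often.}
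\end{equation}

\subsection{Local Coordinates}
A stationary point with a gate at $\theta_1$ is tied. So fix $x^*$ as in Lemma~\ref{lem:exc}, with $\norm{W^*}<R$. We will find a neighborhood of $x^*$ that is almost surely visited only finitely often. Countably many such neighborhoods cover all such points, so this proves (i).

Write $x=(y,d)$. Here $y$ collects the free variables, and $d\ge0$ collects the distances of the other gates from their values at $x^*$. Since $x^*$ is untied, every component of $\nabla_dL(x^*)$ is positive, and $F(y)=L(y,0)-L(x^*)$ is analytic near $y^*$. Translate so that $y^*=0$.

The center-stable manifold of $-\nabla F$ is the graph of a $C^2$ map $\Psi:\ker P\to\operatorname{ran}P$ with $\Psi(0)=0$ and $\Psi'(0)=0$. Put
\[
U(y)=Py-\Psi(y-Py),\qquad\Delta(y)=-U'(y)\nabla F(y).
\]
The $C^1$ map $\Delta$ vanishes on the graph by invariance, and $\Delta'(0)=-PH$. The point $y-U(y)$ lies on the graph. Integrating $\Delta'$ along the segment from this point to $y$ gives $\Delta(y)=(-PH+o(1))U(y)$ as $y\to0$. So, for some $\mu>0$,
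\begin{equation}\label{eq:rep}
U^\top\Delta\ge\mu\norm U^2\qquad\text{near }0 .
\end{equation}

Let $\mathcal U=\{x\in X:\norm{x-x^*}\le\delta\}$. Choose $\delta$ so small that the local statements above and below hold within distance $2\delta$ of $x^*$. For large $k$ and $x_k\in\mathcal U$, the projection only replaces $d$ by its positive part. Hence, for constants $c_0,K_0>0$,
\begin{align}
\E_k\norm{d_{k+1}}^2&\le\norm{d_k}^2-2c_0a_k\norm{d_k}+c_0K_0a_k^2,\label{eq:d}\\
y_{k+1}&=y_k-a_k\nabla F(y_k)+a_k\chi_{k+1}+O(a_k\norm{d_k}),\label{eq:y}\\
U_{k+1}&=U_k+a_k\Delta(y_k)+a_k\omega_{k+1}+O(a_k^2+a_k\norm{d_k}).\label{eq:U}
\end{align}
Here $U_k=U(y_k)$, the vector $\chi_{k+1}$ is the $y$-block of $\nabla C(x_k)-\hat g$, and $\omega_{k+1}=U'(y_k)\chi_{k+1}$. Both $\chi$ and $\omega$ are bounded martingale differences. We may take $K_0\ge c_0$. By \eqref{eq:noise} and Jensen's inequality,
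\begin{equation}\label{eq:var}
\E_k\norm{\omega_{k+1}}^2\ge\theta_j(1-\theta_j)\,\norm{U'(y_k)\,\partial_{\theta_j}\nabla_yC(x_k)}^2\ge2c_1^2
\end{equation}
for some $c_1>0$. The last inequality holds by continuity, because at $x^*$ the vector inside the norm is $PHe_j\ne0$.

For $g\in(0,1)$, let $\mathcal E=\{x\in\mathcal U:\norm{\nabla F(y)}\ge g\}$. A stationary point in $\mathcal U$ has $d=0$ and $\nabla F(y)=0$. So $\mathcal E$ is compact and contains no stationary point.

\begin{lemma}\label{lem:esc}
There are $g,p_0>0$ such that, for all large $n$, the following holds. If $\norm{x_n-x^*}\le\delta/4$ and $\norm{d_n}\le K_0a_n$, then the process visits $\mathcal E$ at some time $k\ge n$ with conditional probability at least $p_0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:esc}}
Probabilities are conditional on $\mathcal F_n$, and the constants $c,K$ do not depend on $n$ or $g$. Let $n'$ be the first index with $\sum_{k=n}^{n'-1}a_k\ge1$, and put
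\[
v=\sum_{k=n}^{n'-1}a_k^2,\qquad T=\frac2\mu\log\frac1v,\qquad\varepsilon=v^{1/3}.
\]
Let $n''$ be the first index with $\sum_{k=n'}^{n''-1}a_k\ge T$. We have $v\to0$ as $n\to\infty$. Since the steps are nonincreasing,
\[
a_k\le\sqrt v\ \ (k\ge n),\qquad a_k\le v\ \ (k\ge n'),\qquad\sum_{k=n}^{n''-1}a_k^2\le KTv .
\]
Write $g_k=\norm{\nabla F(y_k)}$. Let $\tau$ be the first $k\ge n$ at which $x_k\notin\mathcal U$, or $g_k>g$, or $k=n''$.

\emph{Step 1: the accumulated errors are small.} Put
\[
S=\sum_{k=n}^{\tau-1}(a_k^2+a_k\norm{d_k}),\qquad\tilde y_k=y_n-\sum_{i=n}^{k-1}a_i\nabla F(y_i).
\]
Summing \eqref{eq:d} gives $\E S+\E\norm{d_\tau}^2\le KTv$. Let $\Omega_0$ be the event that
\[
S\le\varepsilon^2,\qquad\norm{d_\tau}\le\varepsilon,\qquad\max_{n\le k\le\tau}\norm{y_k-\tilde y_k}\le\varepsilon .
\]
By \eqref{eq:y} and the inequalities of Markov and Doob, $\Prob(\Omega_0^c)\le KT\varepsilon\to0$.

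\emph{Step 2: for small $g$ and large $n$, we have $x_\tau\in\mathcal U$ on $\Omega_0$.} Since $\nabla F$ is Lipschitz, on $\Omega_0$ we have for $k<\tau$
\begin{equation}\label{eq:desc}
F(\tilde y_{k+1})\le F(\tilde y_k)-\tfrac12a_kg_k^2+Ka_k\varepsilon^2 .
\end{equation}
Fix $u\in[\varepsilon,g]$. Let $i$ and $i'$ be the first and last $k\in[n,\tau)$ with $g_k\in(u/2,u]$, if there are any. At $\tilde y_i$ and $\tilde y_{i'}$ we have $\norm{\nabla F}\le Ku$, and hence $|F|\le Ku^{1+\beta}$. Summing \eqref{eq:desc} from $i$ to $i'-1$ bounds the sum of $a_kg_k^2$ over these indices by $K(u^{1+\beta}+T\varepsilon^2)$. Dividing by $u/2$ and adding the term $k=i'$ gives
\[
\sum_{n\le k<\tau:\ g_k\in(u/2,u]}a_kg_k\le K\big(u^\beta+T\varepsilon^2/u\big).
\]
Sum this over those $u=g,g/2,g/4,\dots$ that are at least $\varepsilon$. The remaining steps have $g_k<\varepsilon$ and contribute at most $KT\varepsilon$. Thus $\norm{\tilde y_\tau-y_n}\le K(g^\beta+T\varepsilon)$. Fix $g$ with $Kg^\beta\le\delta/4$. Then $\norm{x_\tau-x^*}\le\delta/2+o(1)$, as claimed.

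Consequently $x_\tau\in\mathcal E$ on $\Omega_0\cap\{\tau<n''\}$. It remains to bound the probability of this event from below.

\emph{Step 3: the noise moves $U$ away from zero.} Let $\sigma$ be the minimum of $n'$, $\tau$ and the first $k\ge n$ with $\norm{U_k}\ge c_1\sqrt v$. Let
\[
A=\{\sigma=\tau\}\cup\{\norm{U_\sigma}\ge c_1\sqrt v\}.
\]
If $\sigma=n$, then $A$ is certain. Otherwise $\norm{U_k}\le K\sqrt v$ for $n\le k\le\sigma$, because $a_k\le\sqrt v$. By \eqref{eq:rep}, \eqref{eq:U} and \eqref{eq:var}, for $k<\sigma$,
\[
\E_k\norm{U_{k+1}}^2\ge\norm{U_k}^2+2c_1^2a_k^2-K\sqrt v\,(a_k^2+a_k\norm{d_k}).
\]
On $A^c$ we have $\sigma=n'$ and $\norm{U_\sigma}<c_1\sqrt v$. Therefore
\[
c_1^2v+Kv\,\Prob(A)\ \ge\ \E\norm{U_\sigma}^2\ \ge\ 2c_1^2v\,(1-\Prob(A))-KTv^{3/2}.
\]
It follows that $\Prob(A)\ge c$ for large $n$.

\emph{Step 4: the deviation grows.} Let $\hat U_k=U_k/\norm{U_k}$, with $\hat U_k=0$ if $U_k=0$. By \eqref{eq:rep} and \eqref{eq:U}, for $k<\tau$,
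\[
\norm{U_{k+1}}\ge(1+\mu a_k)\norm{U_k}+a_k\hat U_k^\top\omega_{k+1}-K(a_k^2+a_k\norm{d_k}).
\]
With $\Pi_k=\prod_{i=\sigma}^{k-1}(1+\mu a_i)$, iteration gives
\begin{equation}\label{eq:grow}
\frac{\norm{U_\tau}}{\Pi_\tau}\ge\norm{U_\sigma}+Y-KS,\qquad Y=\sum_{k=\sigma}^{\tau-1}\frac{a_k\hat U_k^\top\omega_{k+1}}{\Pi_{k+1}} .
\end{equation}
Given $\mathcal F_\sigma$, the variable $Y$ has mean zero. Its variance is at most $K(v+v\sum_ka_k/\Pi_{k+1})\le Kv$, because $\mu a_k/\Pi_{k+1}=1/\Pi_k-1/\Pi_{k+1}$. Cantelli's inequality gives $\Prob(Y\ge-c_1\sqrt v/2\mid\mathcal F_\sigma)\ge c$. So, for large $n$, the event $A\cap\{Y\ge-c_1\sqrt v/2\}\cap\Omega_0$ has probability at least some $p_0>0$.

Suppose that $\tau=n''$ on this event. Then $\sigma<\tau$, so $\norm{U_\sigma}\ge c_1\sqrt v$. Also $\Pi_\tau\ge e^{\mu T/2}=1/v$. By \eqref{eq:grow},
\[
\norm{U_\tau}\ge v^{-1}\big(c_1\sqrt v/2-Kv^{2/3}\big).
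\]
The right side tends to infinity with $n$, whereas $U$ is bounded on $\mathcal U$. Hence $\tau<n''$ on this event for large $n$, and $x_\tau\in\mathcal E$. \qed

\subsection{Completion of the Proof}
We first remove the condition on $d_n$ from Lemma~\ref{lem:esc}. Suppose $x_k\in\mathcal U$ and $\norm{d_k}>K_0a_k$. Then \eqref{eq:d} gives $\E_k\norm{d_{k+1}}^2\le(\norm{d_k}-c_0a_k/2)^2$, and so
\[
\E_k\norm{d_{k+1}}\le\norm{d_k}-c_0a_k/2 .
\]
Let $\sigma_0$ be the first $k\ge n$ with $\norm{d_k}\le K_0a_k$ or $\norm{x_k-x^*}>\delta/4$. Optional stopping gives $\E_n\sum_{k=n}^{\sigma_0-1}a_k\le2\norm{d_n}/c_0$. Thus $\sigma_0$ is almost surely finite, and $\E_n\norm{x_{\sigma_0}-x_n}\le K\norm{d_n}$.

If $x_n$ lies in a small enough neighborhood $\mathcal N$ of $x^*$, Markov's inequality gives $\norm{x_{\sigma_0}-x^*}\le\delta/4$ with probability at least $1/2$. Lemma~\ref{lem:esc} then applies at time $\sigma_0$. So, for large $n$ and $x_n\in\mathcal N$, the process visits $\mathcal E$ at some time $k\ge n$ with conditional probability at least $p_0/2$.

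Let $A_i$ be the event that $\mathcal E$ is visited at some time $k\ge i$. If $x_n\in\mathcal N$ infinitely often, then $\limsup_n\Prob(A_i\mid\mathcal F_n)\ge p_0/2$ for every $i$. By L\'evy's zero-one law, every $A_i$ then occurs, apart from a null set. By \eqref{eq:finite}, this has probability zero. So $\mathcal N$ is almost surely visited only finitely often. \qed

\end{document}
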